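\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\title[Used up early]{Used up early\\[0.5em] {\small Where fully grown trees put the noise in mixed data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that fully grown CART trees assign asymptotically none of the noise variance to categorical predictors. In an additive model with any fixed number of independent predictors and finite second moments, the impurity importance of each categorical predictor converges to the variance of its component, even when that component is weak or zero. This extends a theorem of Li and Melikechi, which treats one continuous predictor and one binary predictor strong enough to win the root split.
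\end{abstract}

\maketitle

\section{Introduction}

Mean decrease impurity (MDI) is the importance score built into classification and regression trees \citep[CART;][]{cart} and random forests \citep{breiman}. In a fully grown tree the scores add up to the empirical variance of the response, so the noise variance has to be credited to some of the predictors \citep{scornet}. Experiments have long shown that predictors with many possible splits are favored \citep{strobl}.

\citet{lm} gave this observation a theoretical basis in two settings. If the response is pure noise, the depth is bounded, and only nodes holding a fixed fraction of the sample are split, they show that with high probability no categorical split occurs. If $Y=f(X)+g(Z)+\eps$ with one continuous $X$ and one binary $Z$, they show that a fully grown tree credits all the noise to $X$, provided $\Var(g(Z))$ exceeds the best population gain along $X$. This separation condition makes the root split on $Z$, after which the rest of the tree need not be examined.

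In this paper, we remove the separation condition and the restriction to one predictor of each type, with no further moment or smoothness assumptions. The categorical predictors may have any finite number of levels and may be irrelevant. The splitting rule is the usual greedy one, with or without feature subsampling. Under an overlap condition, we also extend the null result to fully grown trees and treat dependent predictors, binary responses, and non-additive regression functions that some pruning of the tree fits.

The hard case is an irrelevant categorical predictor. Nearly all the noise is fitted at nodes of bounded size, where continuous predictors no longer have an unbounded number of splits to offer. One might therefore expect a categorical predictor to keep a positive share. It does not, because it has been \emph{used up} before those nodes are reached. We show that a typical sample passes through many large nodes, of very different sizes, at which the best continuous split reduces the sum of squares by at most a constant. At each of them a categorical predictor has a fixed chance to win, and it can win only finitely often along a path.

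\subsection*{Related work}
The closest work is \citet{lm}. \citet{scornet} identifies MDI in additive models with continuous predictors when the depth is large but fixed. \citet{louppe} treat totally randomized trees, and \citet{li} bound the MDI of noise features. More recently, \citet{soonaye} analyze population trees with noise features, and \citet{durst} analyze selection bias in stumps. None of these determines the importance of a categorical predictor in a fully grown empirical CART tree. A central obstacle is the tendency of CART to cut small pieces off a noisy node \citep{cart,ishwaran,cattaneo}.

Our proofs borrow three ideas. The multiscale count behind Lemma~\ref{lem:extreme} is modeled on the construction of slow points of Brownian motion by \citet{kahane}. Counting the partitions that trees can realize is a standard technique; see \citet{leboeuf}. Finally, we use the orthogonal expansion of a tree and the depth argument of \citet{kt}; \citet{agarwal} apply the same expansion to MDI.

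\subsection*{Organization}
Section~\ref{sec:theory} states the results and Section~\ref{sec:discussion} discusses their limits. All proofs are in the supplementary material.

\section{Theory}\label{sec:theory}

\subsection{Setup and notation}
The data $(x_i,z_i,y_i)$, $i\in[n]=\{1,\dots,n\}$, are independent copies of $(X,Z,Y)$, with $0<\Var(Y)<\infty$. The vector $X\in\mathbb R^p$ has atomless marginals. The vector $Z$ takes values in a finite product $\cZ_1\times\dots\times\cZ_q$ and has support $\cZ^+$. The law of the data, including $p\ge1$ and $q\ge0$, does not change with $n$. Put
\[
m(X,Z)=\E(Y\mid X,Z),\qquad \eps=Y-m(X,Z),\qquad \sigma^2=\E\eps^2,\qquad m_i=m(x_i,z_i).
\]

For $v\in\mathbb R^n$ and $A\subseteq[n]$, write $v(A)=\sum_{i\in A}v_i$. A node $t\subseteq[n]$ has size $n_t$, and $\bar v_t=v(t)/n_t$. The \emph{gain} from splitting $t$ into nonempty sets $A$ and $t\setminus A$ is the reduction in the sum of squares,
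\begin{equation}\label{eq:gain}
\Gamma(t,A)=\frac{n_t\,S_t(A)^2}{|A|(n_t-|A|)},\qquad S_t(A)=y(A)-|A|\bar y_t .
\end{equation}
This is $n_t$ times the decrease in variance impurity. A continuous split $(j,\ell)$ takes for $A$ the $\ell$ samples of $t$ with the lowest values of $X_j$. A categorical split $(k,\Lambda)$ takes $A=\{i\in t:z_{ik}\in\Lambda\}$.

Fix $\nu\in[p+q]$. At each node the tree $T$ draws $\nu$ predictors uniformly without replacement, and draws again if none of them admits a split. It then makes the split of largest gain along the drawn predictors; call this gain $\Gamma_t$. Ordinary CART is the case $\nu=p+q$. Ties are broken by a ranking of the pairs $(j,\ell)$ and $(k,\Lambda)$, which may be random and vary with $t$, but is independent of the data and the draws. We grow $T$ until its leaves are singletons. The MDI of a predictor $W$ is
\begin{equation}\label{eq:mdi}
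\Phi_n(W)=\frac1n\sum_{t\in T}\Gamma_t\,\one(t\text{ splits along }W).
\end{equation}
Stopping at nodes of zero impurity gives the same scores. A \emph{pruning} of $T$ is obtained by declaring some nodes terminal.

We state the results for one tree. The scores are bounded by the empirical variance, which is uniformly integrable, so their limits also hold in $L^1$. They therefore pass to averages of any number of identically distributed trees. These trees may be grown on subsamples drawn without replacement, with size tending to infinity.

Predictors may be dependent, subject to the following overlap condition.
\begin{enumerate}
\item[(O)] For every $z\in\cZ^+$, $\PP(Z=z\mid X)>0$ almost surely.
\end{enumerate}
No uniform lower bound is required. Both covariate designs simulated by \citet{lm} satisfy (O).

\subsection{The null model}
Following \citet{lm}, we speak of the \emph{joint null model} when $Y$ is independent of $(X,Z)$.

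\begin{theorem}[Vanishing categorical importance at unlimited depth]\label{thm:null}
Assume the joint null model and \textup{(O)}. Then
\[
\frac{\sum_{k}\Phi_n(Z_k)}{\sum_j\Phi_n(X_j)+\sum_k\Phi_n(Z_k)}\pto0 .
\]
The same holds if only nodes with $n_t\ge s_0$ are split, for any fixed $s_0$.
\end{theorem}

Theorem 2.2 of \citet{lm} gives this limit, without (O), for trees of bounded depth whose internal nodes satisfy $n_t\ge cn$. Its proof shows that categorical splits do not occur. That explanation fails once the depth bound is dropped, even if the node-size bound is kept.

\begin{prop}[Categorical splits at the largest nodes]\label{prop:top}
Assume the joint null model, let $Z$ be nonconstant and independent of $X$, and let $\nu=p+q$. For every $c\in(0,1)$,
\[
\liminf_{n\to\infty}\PP(\text{some node with }n_t\ge cn\text{ splits along a categorical predictor})>0 .
\]
\end{prop}

\subsection{Non-null models}
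Our main result concerns the additive model
\begin{equation}\label{eq:additive}
Y=\sum_{j=1}^pf_j(X_j)+\sum_{k=1}^qg_k(Z_k)+\eps ,
\end{equation}
in which $X_1,\dots,X_p,Z_1,\dots,Z_q,\eps$ are independent, $\E f_j(X_j)^2<\infty$, $\E\eps=0$, and $\sigma^2<\infty$. The functions $g_k$ are arbitrary.

\begin{theorem}[MDI allocation without separation]\label{thm:additive}
In the model \eqref{eq:additive},
\[
\Phi_n(Z_k)\pto\Var(g_k(Z_k))\quad\text{for every }k,
\qquad
\sum_{j=1}^p\Phi_n(X_j)\pto\sum_{j=1}^p\Var(f_j(X_j))+\sigma^2 .
\]
The normalized importances converge to these limits divided by $\Var(Y)$.
\end{theorem}

The limits in Theorem 2.4 of \citet{lm} are the special case in which $p=q=1$, $\nu=2$, $Z$ is binary, and the separation condition holds. That condition already fails for $Y=2X+Z+\eps$, with $X$ and $\eps$ standard normal and $Z$ a random sign: the population gain at $X=0$ is $8/\pi>1$. Here Theorem~\ref{thm:additive} gives the shares $5/6$ and $1/6$.

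Theorems~\ref{thm:null} and~\ref{thm:additive} follow from a result that needs neither additivity nor independence. It uses two further conditions.
\begin{enumerate}
\item[(N)] The law of $Y$ given $(X,Z)$ depends only on $X$ and $m(X,Z)$. The variance $\Var(\eps\mid X,Z)$ is bounded away from zero, and $\operatorname{ess\,sup}\E[\eps^2\one(|\eps|>\tau)\mid X,Z]\to0$ as $\tau\to\infty$.
\item[(C)] There are prunings $T_0$ of $T$, possibly data-dependent, with $o_p(n)$ splits and
\[
\sum_{t\text{ leaf of }T_0}\ \sum_{i\in t}(m_i-\bar m_t)^2=o_p(n).
\]
\end{enumerate}
Condition (N) holds for independent noise of finite positive variance. It also holds for binary responses whose conditional probabilities stay away from $0$ and $1$. Condition (C) asks that the tree fit the signal before it interpolates the data. It holds whenever $m$ is additive with square-integrable components, whatever the dependence among the predictors (Lemma~\ref{lem:flat}).

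The \emph{cell} of a node is the set of $z\in\cZ^+$ that are consistent with the categorical splits above it. A node is \emph{unresolved} if its cell has at least two elements; only such nodes admit categorical splits. Let $\Phi_n^m$ be the score \eqref{eq:mdi} computed on the same tree $T$, but with $m_i$ in place of $y_i$ in each gain.

\begin{theorem}[Categorical predictors are used up before the noise is fitted]\label{thm:general}
Assume \textup{(O)}, \textup{(N)} and \textup{(C)}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every fixed $M_0$, only $o_p(n)$ samples lie in an unresolved node of size at most $M_0$.
\item For every $k$, $\Phi_n(Z_k)-\Phi_n^m(Z_k)\pto0$, while $\sum_j\{\Phi_n(X_j)-\Phi_n^m(X_j)\}\pto\sigma^2$.
\end{enumerate}
\end{theorem}

By (i), if $Z$ is nonconstant then all but $o_p(n)$ samples pass through a categorical split, even under the null. These splits add a negligible amount of noise to the score because they are made at large nodes.

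\section{Discussion}\label{sec:discussion}

Shallow and fully grown trees both give irrelevant categorical predictors a vanishing share of MDI. Shallow trees under the null do not use these predictors at all, whereas fully grown trees exhaust them. In the model \eqref{eq:additive}, the categorical scores are thus consistent for their variance components, and the whole asymptotic bias lies in the continuous scores.

We do not determine how $\sigma^2$ is divided among the continuous predictors when $p\ge2$. In particular, we do not prove the equal shares that \citet{lm} observe after jittering. Our arguments give no useful rate of convergence and do not cover bootstrap resampling.

\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2023)]{agarwal} Agarwal, A., Kenney, A. M., Tan, Y. S., Tang, T. M. and Yu, B. (2023). MDI+: A flexible random forest-based feature importance framework. arXiv:2307.01932.
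\bibitem[Breiman(2001)]{breiman} Breiman, L. (2001). Random forests. \emph{Mach. Learn.} \textbf{45}, 5--32.
\bibitem[Breiman et~al.(1984)]{cart} Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). \emph{Classification and Regression Trees}. Wadsworth.
\bibitem[Cattaneo et~al.(2025)]{cattaneo} Cattaneo, M. D., Klusowski, J. M. and Yu, R. (2025). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.
\bibitem[Durst et~al.(2026)]{durst} Durst, A., Fr\"ohlich, B. and Behr, M. (2026). When independent noise outranks correlated signal: Max-selection bias in random forests. arXiv:2612.38959.
\bibitem[Ishwaran(2015)]{ishwaran} Ishwaran, H. (2015). The effect of splitting on random forests. \emph{Mach. Learn.} \textbf{99}, 75--118.
\bibitem[Kahane(1974)]{kahane} Kahane, J.-P. (1974). Sur l'irr\'egularit\'e locale du mouvement brownien. \emph{C. R. Acad. Sci. Paris} \textbf{278}, 331--333.
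\bibitem[Klusowski and Tian(2024)]{kt} Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. \emph{J. Amer. Statist. Assoc.} \textbf{119}, 525--537.
\bibitem[Leboeuf et~al.(2020)]{leboeuf} Leboeuf, J.-S., LeBlanc, F. and Marchand, M. (2020). Decision trees as partitioning machines to characterize their generalization properties. arXiv:2010.07374.
\bibitem[Ledoux and Talagrand(1991)]{lt} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Li and Melikechi(2026)]{lm} Li, J. and Melikechi, O. (2026). Just add noise: Debiasing tree-based variable importance in mixed data. arXiv:2609.14083.
\bibitem[Li et~al.(2019)]{li} Li, X., Wang, Y., Basu, S., Kumbier, K. and Yu, B. (2019). A debiased MDI feature importance measure for random forests. \emph{Adv. Neural Inf. Process. Syst.} \textbf{32}.
\bibitem[Louppe et~al.(2013)]{louppe} Louppe, G., Wehenkel, L., Sutera, A. and Geurts, P. (2013). Understanding variable importances in forests of randomized trees. \emph{Adv. Neural Inf. Process. Syst.} \textbf{26}.
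\bibitem[Massart(2000)]{massart} Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Ann. Probab.} \textbf{28}, 863--884.
\bibitem[Scornet(2023)]{scornet} Scornet, E. (2023). Trees, forests, and impurity-based variable importance in regression. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{59}, 21--52.
\bibitem[Soonaye et~al.(2026)]{soonaye} Soonaye, F., Pinot, R. and Scornet, E. (2026). Noise features as a regularization mechanism in random forests: A population analysis of tree complexity and MDI. arXiv:2612.13104.
\bibitem[Strobl et~al.(2007)]{strobl} Strobl, C., Boulesteix, A.-L., Zeileis, A. and Hothorn, T. (2007). Bias in random forest variable importance measures: Illustrations, sources and a solution. \emph{BMC Bioinformatics} \textbf{8}, 25.
\bibitem[van~der Vaart and Wellner(1996)]{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
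\end{thebibliography}

\clearpage
\begin{center}\Large\scshape Supplementary material\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs common to all models}

This section proves Theorem~\ref{thm:general} and works under its assumptions. Lemma~\ref{lem:large} shows that $T$ has few large nodes. Lemmas~\ref{lem:local}--\ref{lem:low} then produce large nodes of bounded gain. Section~\ref{sup:general} shows that categorical predictors win at a fixed fraction of these.

\subsection{Additional setup and notation}
We write ``w.h.p.'' for ``with probability tending to one.'' Constants $C$ depend only on the law of the data and the sets $\cZ_k$. The \emph{design} is $(x_i,z_i)_{i\le n}$. Until Section~\ref{sup:general}, probabilities of events concerning the noise are bounded conditionally on the design, uniformly in it. Each sample meets at most $Q=\sum_k|\cZ_k|$ categorical splits.

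Let $r_i=m_i-\bar m_t$, where $t$ is the leaf of $T_0$ containing $i$. By (C), $\sum_i|r_i|=o_p(n)$. On any node that is not internal to $T_0$,
\begin{equation}\label{eq:local}
y_i=c+\eps_i+r_i\qquad\text{for a constant }c\text{ depending on the node}.
\end{equation}

By (N), $\E(\eps^2\mid X,Z)$ is at most a constant $\bar\sigma^2$, and $\E(|\eps|\mid X,Z)$ is bounded away from zero. The positive and negative parts of $\eps$ have equal conditional means. Cauchy--Schwarz therefore gives $a_0,\rho>0$ such that
\begin{equation}\label{eq:twosided}
\PP(\eps\ge2a_0\mid X,Z)\ge3\rho,\qquad \PP(\eps\le-2a_0\mid X,Z)\ge3\rho .
\end{equation}

For an internal node $t$, let $e_t$ be a unit vector that is supported on $t$, is constant on each child, and sums to zero. These vectors form an orthonormal basis of the vectors with sum zero, and $\Gamma_t=\langle y,e_t\rangle^2$. Let $\Pi_W$ project onto the span of those $e_t$ for which $t$ splits along $W$. Then
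\[
n\Phi_n(W)=\|\Pi_Wy\|^2,\qquad n\Phi^m_n(W)=\|\Pi_Wm\|^2 .
\]

The design determines a fixed number $d$ of linear \emph{orders} on $[n]$. These are the order of each $X_j$; for each $(k,\Lambda)$, the order listing $\{i:z_{ik}\in\Lambda\}$ before its complement, each by index; and the reverses of all these. A \emph{box} is an intersection of $d$ initial segments of $[n]$, one in each order. A \emph{partition tree} starts from $[n]$ and recursively cuts nodes into an initial segment in some order and the remainder, either of which may be empty. Its nodes are boxes, and $T$ is a partition tree. A family of disjoint nonempty nodes of one partition tree is called \emph{separable}. We use the following fact twice.
\begin{enumerate}
\item[(S)] Let $\cN$ be a set of nodes of a partition tree. For $t\in\cN$, let $F_t$ be a nonempty initial segment of $t$ that is disjoint from all members of $\cN$ strictly below $t$. Then $\{F_t\}$ is separable.
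\end{enumerate}
To see this, follow the cuts of the tree, but on reaching $t\in\cN$ first cut off $F_t$. The earlier extra cuts have removed nothing from $t$.

We also use two standard inequalities. Let $\xi_i$, $i\in U$, be independent and centered, with $v=\sum_i\E\xi_i^2$. Let $\mathcal G$ be a class of subsets of $U$ of VC dimension at most $V$, where $V\ge1$, and put $\Xi=\max_{G\in\mathcal G}|\xi(G)|$.
\begin{enumerate}
\item[(E)] $\E\Xi\le C\sqrt{Vv}$. If all $|\xi_i|\le\tau$ and all $|G|\le\eta|U|$, where $\eta\le1$, then $\E\Xi\le C\tau\sqrt{V|U|\eta\log(e/\eta)}$.
\item[(T)] If all $|\xi_i|\le\tau$, then $\PP\{\Xi>C(\E\Xi+\sqrt{vx}+\tau x)\}\le e^{-x}$ for all $x>0$.
\end{enumerate}
Inequality (E) is Dudley's entropy bound for the symmetrized sums, with the uniform covering bound for VC classes \citep[Corollary 2.2.8 and Theorem 2.6.4]{vw}. Inequality (T) is Talagrand's inequality in the form given by \citet{massart}.

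\subsection{Counting and anti-concentration}

\begin{lemma}[Separable families]\label{lem:count}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are at most $e^{\psi(\delta)n}$ separable families with at most $\delta n$ members, where $\psi(\delta)=C\delta\log(2+1/\delta)$. The unions of separable families with at most $b$ members form a class of VC dimension at most $Cb$.
\item Given the design, let $\xi_i$ be independent, centered, and bounded by a constant $\tau$. For each $\alpha>0$ there is $\delta>0$ such that, w.h.p., $\sum_F|\xi(F)|\le\alpha n$ for every separable family with at most $\delta n$ members.
\item The conclusion of \textup{(b)} also holds for $\sum_F\eps(F)^2/|F|$. This requires only $\E Y^2<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a separable family with at most $b$ members, keep the at most $b-1$ cuts that have members on both sides. Trim each resulting region to its member with $d$ further cuts. After adding trivial cuts, the members are leaves of a partition tree with exactly $J=(d+1)b$ cuts. The restriction of such a tree to a set of $N$ samples is determined by its shape, the orders used, and the number of those samples in each leaf. So the families have at most
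\[
(4d)^J\,2^{J+1}\binom{N+J}{J}\le\exp\{Cb\log(2+N/b)\}
\]
restrictions. Taking $N=n$ gives the count, and comparison with $2^N$ gives the VC bound.

For (b), write $\sum_F|\xi(F)|=\xi(G_+)-\xi(G_-)$, where $G_\pm$ are unions of subfamilies. Hoeffding's inequality gives $\PP(|\xi(G)|>\alpha n/2)\le2e^{-\alpha^2n/(8\tau^2)}$ for each $G$. Now use (a).

For (c), let $\xi_i$ be $\eps_i\one(|\eps_i|\le\tau)$ minus its conditional mean. Choose $\tau$ so that $\|\eps-\xi\|^2\le\alpha n/4$ w.h.p. Then $\sum_F\eps(F)^2/|F|\le4\tau\sum_F|\xi(F)|+\alpha n/2$, and (b) applies.
\end{proof}

Call a set $u$ \emph{spread} if at least $2\rho|u|$ of its samples have $\eps_i\ge2a_0$ and at least $2\rho|u|$ have $\eps_i\le-2a_0$. Applying (b) to the centered indicators of the events in \eqref{eq:twosided} gives the following.
\begin{enumerate}
\item[(P)] For each $\alpha>0$ and all large $M$, w.h.p., in every separable family of sets of size at least $M$ the members that are not spread contain at most $\alpha n$ samples in total.
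\end{enumerate}

\begin{lemma}[Anti-concentration]\label{lem:anti}
For $\kappa\in(0,1/2]$ and $\lambda>0$ there are $\pi_0>0$ and $N_0$ with the following property. Let $\xi_i$ be finitely many independent Bernoulli variables and let $c_i\in\mathbb R$. If at least $N\ge N_0$ indices satisfy $|c_i|\ge1$ and $\E\xi_i\in[\kappa,1-\kappa]$, then $\PP(|\sum_ic_i\xi_i|>\lambda\sqrt N)\ge\pi_0$.
\end{lemma}

\begin{proof}
Let $\xi'$ be an independent copy of $\xi$. The probability in question is at least half of $\PP(|\sum_ic_i(\xi_i-\xi_i')|>2\lambda\sqrt N)$. For large $N$, with probability at least $1/2$, at least $\kappa N/2$ of the specified indices have $\xi_i\ne\xi_i'$. Given the set of all indices where $\xi$ and $\xi'$ differ, the differences are independent symmetric signs.

The contraction principle \citep[Theorem 4.4]{lt} says that shrinking the absolute values of the coefficients of a sum of such signs at most doubles each tail probability of its absolute value. So the conditional probability is at least half the probability that a simple random walk at time $\lceil\kappa N/2\rceil$ exceeds $2\lambda\sqrt N$ in absolute value. The latter has a positive limit.
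\end{proof}

\subsection{The number of large nodes}

\begin{lemma}[Few large nodes]\label{lem:large}
For every $\delta\in(0,1)$ there is $M$ such that, w.h.p., at most $\delta n$ nodes of $T$ have size greater than $M$.
\end{lemma}

\begin{proof}
Call a node \emph{large} if its size exceeds $M$, and suppose that more than $\delta n$ nodes are large.

\emph{Reduction to one order.} Put $K_1=16\Var(Y)/\delta$. The gains sum to at most $2n\Var(Y)$ w.h.p., so at most $\delta n/8$ of them exceed $K_1$. At most $Qn/M$ large nodes have categorical splits, at most $n/M$ have two large children, and $o_p(n)$ are internal to $T_0$. For large $M$, at least $\delta n/2$ large nodes remain after all these are removed.

Put $\gamma=\delta/(2d)$. There are then an order $\prec$, coming from a continuous predictor, and a set $\cN$ of at least $\gamma n$ remaining nodes, each of which splits along that predictor and has a $\prec$-initial child that is not large. By \eqref{eq:gain} and the optimality of the split,
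\begin{equation}\label{eq:slow}
|S_t(A)|\le\sqrt{K_1|A|}\qquad\text{for }t\in\cN\text{ and every $\prec$-initial segment $A$ of $t$}.
\end{equation}

Let $i_t$ be the first element of $t$ and $t[\ell]$ the set of its first $\ell$ elements, or all of $t$ if $n_t<\ell$. Put $\cV(\ell)=\bigcup_{t\in\cN}t[\ell]$. For $t\in\cN$, no large node strictly below $t$ contains $i_t$. Hence the rank of a sample strictly decreases along the members of $\cN$ that contain it, and
\begin{equation}\label{eq:mult}
\text{each sample lies in $t[\ell]$ for at most $\ell$ nodes $t\in\cN$.}
\end{equation}

\emph{Good windows.} A \emph{window} is a list of $H=(2^{J+2}-4)h$ distinct samples. Cut it into consecutive segments $E_1^+,E_1^-,\dots,E_J^+,E_J^-$, where $|E_l^\pm|=h_l=2^lh$. The window is \emph{good} if the following hold.
\begin{enumerate}
\item[(G1)] For some $l$, both $\eps(E_l^+)$ and $-\eps(E_l^-)$ are at least $(4\sqrt{K_1}+3)\sqrt{h_l}$.
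\item[(G2)] $|\eps(E\setminus R)|\le\sqrt{|E|}$ for every segment $E$ and every box $R$ with $|E\setminus R|\le\eta|E|$.
\end{enumerate}
By (N) and Lindeberg's theorem, the events in (G1) have probability bounded below once $h\ge h_0$. They are independent over $l$. Truncating $\eps_i$ at $\tau$ and applying (E) to the two centered parts gives
\[
\E\max_{R:\,|E\setminus R|\le\eta|E|}\frac{|\eps(E\setminus R)|}{\sqrt{|E|}}
\le C\tau\sqrt{\eta\log(e/\eta)}+C\operatorname{ess\,sup}\E[\eps^2\one(|\eps|>\tau)\mid X,Z]^{1/2}.
\]
We may thus fix $J$, then $\tau$, then $\eta$, so that for all $h\ge h_0$ every fixed window is good with probability at least $1-\gamma/20$.

\emph{Choice of scale.} Put $\theta=\gamma\eta2^{-J}/40$. Given an integer $\ell$, choose an integer $h\ge\max(h_0,\ell^2/\eta)$, then an integer $L$ with
\[
H/L\le\gamma/10,\qquad \psi(1/L)<2(\gamma/20)^2/H^2,
\]
and set $\ell'=\ell+\lceil10L/\gamma\rceil$. Iterate $\ell\mapsto\ell'$ for $\lceil1/\theta\rceil$ steps, starting from $1$. Take $M\ge20L/\gamma$ for every $L$ that occurs. All these parameters are deterministic.

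Fix a step, an order, and a separable family. Count the windows that consist of consecutive elements of one member and are not good. This count has mean at most $\gamma n/20$, and changing one $\eps_i$ changes it by at most $H$. By the bounded differences inequality it exceeds $\gamma n/10$ with probability at most $\exp\{-2(\gamma/20)^2n/H^2\}$. By Lemma~\ref{lem:count}(a), w.h.p.\ the count is at most $\gamma n/10$ for all steps, all orders, and all separable families with at most $n/L$ members.

The sets $\cV(\ell)$ increase with $\ell$. So at some step, which we now fix,
\[
|\cV(\ell')\setminus\cV(\ell)|\le\theta n .
\]

\emph{Assigning windows to nodes.} The large nodes decompose into at most $2n/M$ paths, in each of which every node but the last has exactly one large child. On each path, arrange the members of $\cN$ in consecutive groups $t_1\supset\dots\supset t_L$. This leaves at most $2Ln/M\le\gamma n/10$ of them ungrouped. The \emph{slab} of a group is $\{i\in t_1:i\preceq i_{t_L}\}$. By (S), the slabs form a separable family with at most $n/L$ members.

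If $t$ is not among the last $H$ nodes of its group, assign to it the window of $H$ consecutive elements of the slab that starts at $i_t$. Each sample lies in at most $H$ of these windows. Discard a grouped node $t$ in any of the following cases:
\begin{itemize}
\item it is among the last $H$ of its group (at most $Hn/L$ nodes);
\item its slab has more than $\ell'$ elements (at most $Ln/\ell'$ nodes);
\item its window is not good (at most $\gamma n/10$ nodes);
\item its window has more than $\eta h$ elements of $\cV(\ell')\setminus\cV(\ell)$ (at most $H\theta n/(\eta h)$ nodes);
\item the sum of $|r_i|$ over its window exceeds $1$ (at most $H\sum_i|r_i|$ nodes).
\end{itemize}
Each count is at most $\gamma n/10$ w.h.p., so some node $t$ survives.

\emph{The contradiction.} We first show that $t$ contains most of its window. The window lies in $t_1[\ell']\subseteq\cV(\ell')$. Suppose $i$ is in the window and in $\cV(\ell)$, but not in $t$; say $i\in t'[\ell]$ with $t'\in\cN$. No large node branches off between $t_1$ and $t$, so $t'$ is an ancestor of $t$. Since $i_t\prec i$, also $i_t\in t'[\ell]$. By \eqref{eq:mult} there are at most $\ell$ such $t'$, and hence at most $\ell^2\le\eta h$ such $i$. In all, at most $2\eta h\le\eta h_1$ elements of the window lie outside the box $t$.

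Take $l$ from (G1). By (G2) and the bound on the $r_i$,
\[
(\eps+r)(E_l^+\cap t)>4\sqrt{K_1h_l},\qquad(\eps+r)(E_l^-\cap t)<-4\sqrt{K_1h_l}.
\]
Each set $E_l^\pm\cap t$ is a difference of two nested initial segments of $t$ of size at most $4h_l$. So $|S_t(E_l^\pm\cap t)|\le4\sqrt{K_1h_l}$ by \eqref{eq:slow}. With $c$ as in \eqref{eq:local}, the first displayed inequality forces $c<\bar y_t$, and the second forces $c>\bar y_t$.
\end{proof}

\subsection{Nodes of bounded gain}
For an internal node $t$, let $A_t$ be a child of smallest size and put $a_t=|A_t|$. The \emph{order of the split} is the order, attached to the split, in which $A_t$ comes first. Let $A_t'$ consist of the first $\min(4a_t,n_t)$ elements of $t$ in this order. The split has \emph{scale} $s\in\{1,2,4,\dots\}$ if $s\le a_t<2s$.

\begin{lemma}[Large gains are visible near the cut]\label{lem:local}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
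\item If the split at $t$ is continuous and $c\in\mathbb R$, then $|y(F)-c|F||\ge\sqrt{a_t\Gamma_t/32}$ for some $F\in\{A_t,A_t'\}$.
\item The splits of scale $s$ can be divided into $8d$ classes such that, within a class, any choice of sets $F_t\in\{A_t,A_t'\}$ is separable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:gain}, $|S_t(A_t)|\ge\sqrt{a_t\Gamma_t/2}$. If $A_t'=t$ then $S_t(A_t')=0$. Otherwise $|A_t'|=4a_t$, and optimality gives $|S_t(A_t')|\le2|S_t(A_t)|$. In both cases
\[
\Bigl|S_t(A_t)-\frac{a_t}{|A_t'|}S_t(A_t')\Bigr|\ge\sqrt{a_t\Gamma_t/8}.
\]
The left side is unchanged when $\bar y_t$ is replaced by $c$, and the claim follows.

(b) Classify a split by its order and by the number, modulo $8$, of splits above it with scale $s$ and the same order. Let $t'$ lie strictly below $t$ in the same class. At least eight such splits occur on the way from $t$ to $t'$. Since $n_{t'}\ge2s$, the path avoids the smaller child at each of them, and so loses at least the first $s$ remaining elements each time. Thus $t'$ is disjoint from the first $8s$ elements of $t$, which include $A_t'$. Now apply (S).
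\end{proof}

For a pruning with at least one split, let $N(s)$ be the number of its splits with $a_t\ge s$. Then $N(s)\le n/s$. The pruning has \emph{type} $(s,B)$ if $s$ maximizes $N(s)\sqrt s$ over $\{1,2,4,\dots\}$ and $B=N(s)$. In that case
\begin{equation}\label{eq:type}
N(2^ks)\le2^{-k/2}B\qquad\text{for all integers $k$ with $2^ks\ge1$}.
\end{equation}
In particular, at least $B/4$ of its splits have scale $s$. A split of scale $s$ is \emph{$K$-extreme} if
\[
\max\{|\eps(A_t)|,|\eps(A_t')|\}\ge\sqrt{Ks}/6 .
\]

\begin{lemma}[Extreme splits]\label{lem:extreme}
For every $\beta\ge1$ there is $K$ such that the following holds for all $n,s,B$. The probability that some pruning of type $(s,B)$ has at least $B/8$ splits of scale $s$ that are $K$-extreme is at most $2e^{-\beta B}$.
\end{lemma}

\begin{proof}
We first construct a set $U$ that contains $A_t'$ for all splits of scale $s$, has size at most $(14d+1)sB$, and has at most $e^{C_1B}$ possible values given the design. Here $C_1$ depends on neither $n$ nor $s$.

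\emph{Construction of $U$.} Call an internal node \emph{major} if $a_t\ge s$, and \emph{minor} otherwise. Call the root and the children of major nodes \emph{anchors}. For major $t$, let $v(t)$ be the last anchor on the path from the root to $t$, possibly $t$ itself, and put $w_t=|v(t)\setminus t|$. The smaller child of a minor node contains no major node. So distinct major nodes have distinct anchors, and \eqref{eq:type} gives
\[
\sum_{t\text{ major}}w_t\le\sum_{t\text{ minor}}a_t\le\sum_{k\ge1}2^{1-k}s\cdot2^{k/2}B\le5sB .
\]
A sample of $v(t)\setminus t$ left the path as part of an initial segment in some order. Its predecessors in $v(t)$ in that order are also outside $t$, so its rank in $v(t)$ is at most $w_t$.

Working downward from $[n]^\circ=[n]$, we assign to each anchor $v$ a subset $v^\circ\subseteq v$, discarding samples as we go. For major $t$, discard the first $(\lceil w_t/s\rceil+8)s$ elements of $v(t)^\circ$ in each of the $d$ orders. The remainder $t^\circ$ lies in $t$. List it in the order of the split and put $k_t=\lfloor|t^\circ\cap A_t|/s\rfloor$. Assign the first $k_ts$ elements to $A_t$, discard the next $s$, and assign the rest to the other child. Whenever fewer elements are available than are to be discarded, discard them all.

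Let $U$ be the set of discarded samples. By induction, $v\setminus v^\circ\subseteq U$ for every anchor $v$. The first $8s$ elements of a major node $t$, in any order, have rank at most $w_t+8s$ in $v(t)$, so they lie in $U$. Moreover,
\[
|U|\le\sum_{t\text{ major}}\{d(w_t+9s)+s\}\le(14d+1)sB .
\]

\emph{Counting.} The set $U$ is determined by the arrangement of the major nodes as a binary tree, the orders of their splits, and the integers $\lceil w_t/s\rceil$ and $k_t$. The first two items have at most $(4d)^B$ values. The integers $\lceil w_t/s\rceil$ sum to at most $6B$, so they have at most $2^{7B}$ values. By \eqref{eq:type},
\[
\sum_t\log(1+k_t)\le\sum_{k\ge0}(k+2)2^{-k/2}B\le CB .
\]
The number of nonnegative integer vectors obeying this bound is at most $e^{2CB}\{\sum_{k\ge0}(1+k)^{-2}\}^B$. This gives the constant $C_1$.

\emph{A fixed set $U$.} Put $b=\lceil B/(64d)\rceil$ and $x=(C_1+\beta)B$. On the event in the lemma, Lemma~\ref{lem:local}(b) yields a separable family of $b$ sets $F\subseteq U$ with $|F|\le8s$ and $|\eps(F)|\ge\sqrt{Ks}/6$. It suffices to show that, for fixed $U$, such a family exists with probability at most $2e^{-x}$.

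The number of $i\in U$ with $|\eps_i|>\lambda\sqrt s$ has mean at most $CB/\lambda^2$. By Chernoff's bound, it is at least $b/2$ with probability at most $(C/\lambda^2)^{b/2}$. Fix $\lambda=\lambda(\beta)$ so that this is at most $e^{-x}$. Let $\xi_i$ be $\eps_i\one(|\eps_i|\le\lambda\sqrt s)$ minus its mean, which is at most $\bar\sigma^2/(\lambda\sqrt s)$ in absolute value. Outside the exceptional event, at least $b/4$ of the sets $F$ contain no truncated sample and have sums of the same sign. Their union $G$ satisfies
\[
|\xi(G)|\ge\frac b4\Bigl(\frac{\sqrt K}6-\frac{8\bar\sigma^2}{\lambda}\Bigr)\sqrt s .
\]
On the other hand, Lemma~\ref{lem:count}(a), (E) and (T) show that, with probability at least $1-e^{-x}$, all such unions satisfy
\[
|\xi(G)|\le C\bigl(\sqrt{B|U|}+\sqrt{|U|x}+\lambda\sqrt s\,x\bigr)\le C(\beta)B\sqrt s .
\]
The two bounds are incompatible when $K$ is large in terms of $\beta$.
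\end{proof}

\begin{lemma}[Bounded gains at arbitrarily large nodes]\label{lem:low}
There is a constant $K$ with the following property. For all $M\ge2$ and $\alpha\in(0,1)$ there is $M'$ such that, w.h.p., all but $\alpha n$ samples lie in a node $t$ with $M\le n_t\le M'$ whose split is categorical or has $\Gamma_t\le K$.
\end{lemma}

\begin{proof}
Take $K$ from Lemma~\ref{lem:extreme} with $\beta=1$, and put $\delta=\alpha/(2M)$. By Lemma~\ref{lem:large}, choose $M'\ge M$ so that w.h.p.\ at most $\delta^2n/16$ nodes have size above $M'$. Prune each path at its first node of size at most $M'$ that is a singleton, has a categorical split, or has gain at most $K$. If this pruning has fewer than $\delta n$ splits, its leaves of size below $M$ contain at most $M(\delta n+1)\le\alpha n$ samples for large $n$, and we are done.

Otherwise, let $(s,B)$ be its type. From $B\sqrt s\ge N(1)\ge\delta n$ and $B\le n/s$ we obtain $s\le\delta^{-2}$ and $B\ge\delta^2n$. Among the at least $B/4$ splits of scale $s$, remove those at nodes larger than $M'$, those internal to $T_0$, and those with
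\[
\sum_{i\in A_t'}|r_i|>(32^{-1/2}-1/6)\sqrt K .
\]
The first kind number at most $B/16$ and the second $o_p(n)$. The third also number $o_p(n)$, because by Lemma~\ref{lem:local}(b) each sample lies in at most $8d$ of the sets $A_t'$. So at least $B/8$ splits remain w.h.p. They are continuous and have gain above $K$, so they are $K$-extreme by Lemma~\ref{lem:local}(a) and \eqref{eq:local}. By Lemma~\ref{lem:extreme}, this has probability at most $\delta^{-2}\sum_{B\ge\delta^2n}2e^{-B}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sup:general}
We now use the randomness of $Z$, and no longer condition on it. To handle earlier categorical splits, we take a union bound over descriptions of the top of the tree.

A \emph{code} is a binary tree in which each internal node is labeled by a continuous predictor or a pair $(k,\Lambda)$, and the leaves are labeled by positive integers summing to $n$. It is applied to the data from the root down. A label $(k,\Lambda)$ splits as usual. A label $X_j$ sends left the samples with the lowest $X_j$, as many as the leaf labels on the left add up to. The code \emph{fits} if this produces leaves of the prescribed sizes. Every pruning of $T$ has a code that fits. As in Lemma~\ref{lem:count}, and after enlarging the constant in $\psi$, at most $e^{\psi(\delta)n}$ codes have at most $\delta n$ splits.

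A code determines the cell of each of its leaves. Write $\mathcal C_i$ for the cell of the leaf containing $i$. Given $x=(x_i)_{i\le n}$, the event that a fixed code fits with a specified list of leaves is either empty or equal to $\{z_i\in\mathcal C_i\text{ for all }i\}$, by induction down the code. Consequently:
\begin{enumerate}
\item[(I)] Given $x$ and the leaves of a fixed code that fits, the pairs $(z_i,y_i)$ are independent, and each is conditioned only on $x_i$ and on $z_i\in\mathcal C_i$.
\end{enumerate}
We attach a sequence of predictor draws and a tie ranking in advance to every subset of $[n]$, with draws independent across subsets. This does not change the law of $T$, since no set occurs twice as a node.

\begin{proof}[Proof of \textup{(i)}]
Fix $\alpha\in(0,1)$. Let $\mathcal E$ be the event that at least $\alpha n$ samples lie in unresolved nodes of size at most $M_0$. Say that a sample is \emph{hit in $[M,M'']$} if it lies in a node whose size is in this range and whose split is categorical. We prove the following claim.
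\begin{quote}
There is $\theta>0$ such that, for every large $M$, there is $M''$ for which the probability that $\mathcal E$ holds and fewer than $\theta n$ samples are hit in $[M,M'']$ tends to zero.
\end{quote}
Applying the claim to more than $Q/\theta$ disjoint ranges gives $\PP(\mathcal E)\to0$, because a sample can be hit in at most $Q$ of them.

\emph{Regular samples.} Call $i$ \emph{tame} if $\PP(Z=z\mid X=x_i)\ge\kappa$ for all $z\in\cZ^+$, and any two distinct values of $m(x_i,\cdot)$ on $\cZ^+$ differ by at least $\kappa$. By (O), we can fix $\kappa\in(0,1/2]$ so that a sample fails to be tame with probability below $\rho\alpha/20$. Call $i$ \emph{regular} for a code if it is tame and $m(x_i,\cdot)$ is constant on $\mathcal C_i$.

For the code of $T_0$, only $o_p(n)$ tame samples are not regular. To see this, fix a code and pair off such samples within each leaf by index, leaving at most one per leaf. By (I), the pairs independently satisfy $|m_i-m_{i'}|\ge\kappa/2$ with probability at least $\kappa$. Fix $\beta>0$ and take $\delta$ small. By Hoeffding's inequality and a union bound, w.h.p.\ every fitting code with at most $\delta n$ splits and at least $\beta n$ pairs has at least $\kappa\beta n/2$ pairs of this kind. For $T_0$, each would contribute at least $\kappa^2/8$ to $\sum_ir_i^2=o_p(n)$. So $T_0$ has fewer than $\beta n$ pairs w.h.p., as required.

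\emph{Shadow trees.} Let $M\ge M_0$ be large, and take $K$ and $M'$ from Lemma~\ref{lem:low} with $\alpha/10$ in place of $\alpha$. Fix a code and condition as in (I). From each leaf grow a \emph{shadow tree} as follows. At each node, take the first draw that contains a continuous predictor, and make the best continuous split it offers, using the same tie ranking as $T$. If a node belongs both to $T$ and to a shadow tree, and $T$ makes a continuous split there, then the two splits agree.

Let $\cU$ consist of the maximal shadow nodes with size in $[M,M']$ and shadow gain at most $K$. Call $u\in\cU$ \emph{eligible} if the cell of the code leaf containing it has at least two elements, and at least $\rho n_u$ of its samples are regular and satisfy $|y_i-\bar y_u|\ge a_0$. Given the leaves, all these objects depend only on $x$, $y$, the draws and the rankings.

For eligible $u$, choose by a fixed rule a pair $(k,\Lambda)$ that divides the cell. Say that $u$ \emph{succeeds} if
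\begin{enumerate}[label=(\alph*)]
\item $Z_k$ appears in a draw at $u$ no later than the draw used by the shadow tree, and
\item $(k,\Lambda)$ is a valid split of $u$ with gain above $K$.
\end{enumerate}

\emph{The chance of success.} Condition further on $y$, on the rankings, on $\cU$, and on the draws at all shadow nodes not contained in a member of $\cU$. The $z_i$ remain independent, and are independent of the remaining draws. The draws at different members of $\cU$ are independent, each conditioned only on giving a shadow gain of at most $K$.

Event (a) has probability at least $2^{-(p+q)}$. Indeed, if $\nu=1$, the draws preceding the one used are independent of it, and the first draw is $\{Z_k\}$ with probability $1/(p+q)$. If $\nu\ge2$, the draw used is uniform on a nonempty family of subsets of the predictors. Some member of this family contains $Z_k$, because exchanging a predictor for $Z_k$ while retaining a continuous one cannot raise the shadow gain.

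For (b), put $\xi_i=\one(z_{ik}\in\Lambda)$. If $i$ is regular, then by (N) the law of $y_i$ is the same for all values of $z_i$ in $\mathcal C_i$. Conditioning on $y_i$ therefore leaves the law of $z_i$ unchanged, and $\E\xi_i\in[\kappa,1-\kappa]$. If $\Sigma=\sum_{i\in u}\xi_i(y_i-\bar y_u)$ is nonzero, the split is valid and its gain is at least $4\Sigma^2/n_u$. Apply Lemma~\ref{lem:anti} with $c_i=(y_i-\bar y_u)/a_0$ and $N=\lceil\rho n_u\rceil$.

It follows that, for large $M$, the eligible nodes succeed independently, each with probability at least a constant $\pi_1>0$. Since $K$ does not depend on $M$, neither does $\pi_1$. Let $n_{\rm el}$ and $n_{\rm suc}$ be the numbers of samples in eligible and in successful nodes. As $\sum_{u\in\cU}n_u^2\le M'n$, Hoeffding's inequality gives
\begin{equation}\label{eq:success}
n_{\rm suc}\ge\pi_1n_{\rm el}-\pi_1\alpha n/4
\end{equation}
except with probability $\exp\{-\pi_1^2\alpha^2n/(8M')\}$. Choose $\delta$ with $\psi(\delta)<\pi_1^2\alpha^2/(8M')$. Then w.h.p.\ \eqref{eq:success} holds for all fitting codes with at most $\delta n$ splits.

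\emph{Return to $T$.} Let $T_1$ be the pruning that splits exactly the nodes of size above $M''$. By Lemma~\ref{lem:large}, choose $M''\ge M'$ so that $T_1$ has at most $\delta n$ splits w.h.p. We use the code of $T_1$ from now on. If $u$ succeeds, then either $T$ makes a categorical split at a shadow ancestor of $u$, or $T$ reaches $u$ and, by (a) and (b), makes one there. So every sample in a successful node is hit in $[M,M'']$.

Suppose that $\mathcal E$ holds and fewer than $\alpha n/10$ samples are hit. By Lemma~\ref{lem:low}, w.h.p.\ at least $8\alpha n/10$ of the samples counted in $\mathcal E$ are not hit and lie in a node with size in $[M,M']$ and gain at most $K$. The path from the leaf of $T_1$ to this node is a shadow path. So these samples lie in members of $\cU$ whose cells have at least two elements.

Remove three kinds of members from $\cU$.
\begin{itemize}
\item Those lying in a leaf of $T_1$ that is internal to $T_0$. They contain $o_p(n)$ samples, since such leaves have size at most $M''$.
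\item Those that are not spread. By (P), for large $M$ they contain at most $\alpha n/10$ samples w.h.p.
\item Among the rest, those in which more than a fraction $\rho$ of the samples are not regular or have $|r_i|>a_0$. Cells shrink down the tree, so regularity is inherited from $T_0$, and w.h.p.\ there are at most $\rho\alpha n/10$ such samples. These members thus contain at most $\alpha n/10$ samples.
\end{itemize}
By \eqref{eq:local}, a remaining member $u$ has at least $\rho n_u$ regular samples with $y_i\ge c+a_0$ and at least $\rho n_u$ with $y_i\le c-a_0$. One of the two groups is at distance at least $a_0$ from $\bar y_u$. Hence $n_{\rm el}\ge\alpha n/2$ w.h.p., and \eqref{eq:success} gives $n_{\rm suc}\ge\pi_1\alpha n/4$. The claim follows with $\theta=\min(\alpha/10,\pi_1\alpha/4)$.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
Fix $\alpha>0$. Let $F$ range over the leaves of the pruning that splits exactly the nodes of size above $M$. Let $I$ be the set of samples in unresolved nodes of size at most $M$. If $n_t>M$, then $e_t$ is constant on each $F$. If $n_t\le M$ and the split is categorical, then $e_t$ is supported on $I$. Bessel's inequality gives
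\[
\|\Pi_{Z_k}\eps\|^2\le\sum_F\frac{\eps(F)^2}{|F|}+\sum_{i\in I}\eps_i^2 .
\]
By Lemmas~\ref{lem:count}(c) and~\ref{lem:large}, we can fix $M$ so that the first term is at most $\alpha n$ w.h.p. For every $\tau$, the second is at most $\tau^2|I|+\sum_i\eps_i^2\one(|\eps_i|>\tau)$, so it is $o_p(n)$ by (i). Thus $\|\Pi_{Z_k}\eps\|^2=o_p(n)$. Since $\|m\|^2=O_p(n)$, the first assertion follows.

The sum of $\Phi_n(W)-\Phi_n^m(W)$ over all predictors is the difference between the empirical variances of $y$ and $m$. It tends to $\sigma^2$, which gives the second assertion.
\end{proof}

\section{Proofs for the null model}

Under the joint null model, (N) holds, and (C) holds with $T_0$ equal to the root and $r=0$.

\subsection{Proof of Theorem~\ref{thm:null}}
Since $\Phi_n^m=0$, Theorem~\ref{thm:general} gives $\Phi_n(Z_k)\pto0$. Stopping at size $s_0$ only removes terms from this score. It remains to bound the total importance from below.

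Take a large $M\ge s_0$, and take $M'$ from Lemma~\ref{lem:low} with $\alpha=1/4$. Consider the maximal nodes with size in $[M,M']$. By (P) and Theorem~\ref{thm:general}(i), w.h.p.\ those that are spread and have a continuous split contain at least $n/3$ samples. Each such node $t$ has a sample with $|y_i-\bar y_t|\ge2a_0$. So some initial segment $A$ in the order of its split has $|S_t(A)|\ge a_0$, and $\Gamma_t\ge a_0^2/M'$. The total importance is therefore at least $a_0^2/\{3(M')^2\}$ w.h.p. \qed

\subsection{Proof of Proposition~\ref{prop:top}}
Let $T^X$ be the CART tree grown on the continuous predictors alone, with the same tie rankings. Put $\eta=(1-c)/5$. Choose $\beta$ so large that, for all $n$,
\[
\sum_{s}\ \sum_{B\ge\max(1,\,\eta\sqrt{n/s})}2e^{-\beta B}\le\frac12 ,
\]
where $s$ runs over the powers of two in $[1,n]$. Take $K$ from Lemma~\ref{lem:extreme}, applied to $T^X$, and prune $T^X$ at the first node on each path with gain at most $K$.

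If this pruning has type $(s,B)$, then by Lemma~\ref{lem:local}(a) it has at least $B/4$ splits of scale $s$ that are $K$-extreme. So with probability at least $1/2$ we have $N(s)\le\eta\sqrt{n/s}$ for every $s$. On this event,
\[
\sum_ta_t\le\sum_{s\le n/2}2sN(s)\le5\eta n=(1-c)n .
\]
Following larger children from the root then leads to a node $u$ with $n_u\ge cn$ at which every continuous split has gain at most $K$. By (P), w.h.p.\ every box of size at least $cn$ is spread. So at least $2\rho n_u$ samples of $u$ have $|y_i-\bar y_u|\ge a_0$.

Given $x$, $y$ and the rankings, the $z_i$ are independent copies of $Z$. By Lemma~\ref{lem:anti} and \eqref{eq:gain}, some categorical split of $u$ has gain above $K$ with conditional probability bounded away from zero. In that case $T$ makes a categorical split at $u$ or at one of its ancestors in $T^X$. \qed

\section{Proofs for the non-null model}

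Let $P_D$ be the projection that averages a vector over the leaves of $T$ pruned at depth $D$.

\subsection{Shallow trees fit additive signals}
The next lemma is a qualitative version of the argument of \citet{kt}, included to cover our splitting rule.

\begin{lemma}\label{lem:flat}
Let $m$ be a sum of square-integrable functions of single predictors, which may be dependent. For every $\alpha>0$,
\[
\lim_{D\to\infty}\limsup_{n\to\infty}\PP\bigl(\|m-P_Dm\|^2>\alpha n\bigr)=0 .
\]
In particular, \textup{(C)} holds for the pruning at depth $\lfloor\log\log n\rfloor$.
\end{lemma}

\begin{proof}
Let $\Gamma_t^*$ be the largest gain at $t$ over all predictors. Given the data and the tree above $t$, the first draw contains a best predictor with probability at least $1/(p+q)$. Hence $\E\sum_t\Gamma_t^*\le(p+q)n\Var(Y)$. There is thus a deterministic $\ell=\ell(n)<D$ such that the sum $G_\ell$ of $\Gamma_t^*$ over the nodes at depth $\ell$ satisfies $\E G_\ell\le(p+q)n\Var(Y)/D$.

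Approximate $m$ in $L^2$ by a finite sum $\varphi=c_0+\sum_{l\ge1}c_l\one_{H_l}$, where each $H_l$ has the form $\{x_j\le b\}$ or $\{z_k\in\Lambda\}$. Put $V=\sum_{l\ge1}|c_l|$. By \eqref{eq:gain} and Cauchy--Schwarz,
\[
|\langle y-P_\ell y,\varphi\rangle|\le V\sum_{t\text{ at depth }\ell}\sqrt{n_t\Gamma_t^*}\le V\sqrt{nG_\ell}.
\]
Also $\langle\eps,m\rangle=o_p(n)$, and $\|P_\ell\eps\|^2=o_p(n)$ by Lemma~\ref{lem:count}(c). Therefore
\[
\|m-P_Dm\|^2\le\|m-P_\ell m\|^2=\langle y-P_\ell y,m\rangle+o_p(n)\le V\sqrt{nG_\ell}+\|y\|\,\|m-\varphi\|+o_p(n).
\]
Divide by $n$. Let $n\to\infty$, then $D\to\infty$, and finally $\varphi\to m$ in $L^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}
If $\sigma^2>0$, then (O) and (N) hold by independence and (C) holds by Lemma~\ref{lem:flat}, so Theorem~\ref{thm:general}(ii) applies. If $\sigma^2=0$, then $\Phi_n=\Phi_n^m$. Write $u_W$ for the component of $m$ belonging to the predictor $W$, and also for its vector of sample values. In either case it suffices to prove that $\Phi_n^m(W)\pto\Var(u_W)$ for every $W$.

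Let $R$ range over products of intervals and sets of categories, and let $F_R$ be the set of samples in $R$. For any two components $u$ and $v$, possibly equal, and with $0/0=0$,
\begin{equation}\label{eq:ulln}
\sup_R\left|\frac{u(F_R)\,v(F_R)}{n|F_R|}-\frac{\E(u\one_R)\,\E(v\one_R)}{\PP(R)}\right|\pto0 .
\end{equation}
Indeed, these regions form a VC class, so the law of large numbers holds uniformly in $R$ for $w\one_R$ whenever $w$ is integrable. This proves \eqref{eq:ulln} over the regions with $\PP(R)\ge\eta$. On the other regions, Cauchy--Schwarz bounds both terms by $\sup_{\PP(R)<\eta}\E\{(u^2+v^2)\one_R\}+o_p(1)$, and this supremum vanishes as $\eta\to0$.

The predictors remain independent given any region of positive probability, which has two consequences. First, a split along a predictor other than $W$ does not change the conditional mean of $u_W$. By \eqref{eq:ulln}, uniformly over such splits,
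\[
\langle u_W,e_t\rangle^2=\frac{u_W(A_t)^2}{a_t}+\frac{u_W(t\setminus A_t)^2}{n_t-a_t}-\frac{u_W(t)^2}{n_t}=o_p(n).
\]
Second, for components $u$ and $v$ of different predictors, the population term in \eqref{eq:ulln} equals $\E(uv\one_R)$. Summing over the at most $2^D$ leaf regions at depth $D$ gives $\langle u-P_Du,\,v-P_Dv\rangle=o_p(n)$. Hence
\[
\sum_W\|u_W-P_Du_W\|^2=\|m-P_Dm\|^2+o_p(n).
\]

Use the first consequence for the splits at depth less than $D$, and the second for all other splits. For each fixed $D$ this yields
\[
\sum_{W'\ne W}\|\Pi_{W'}u_W\|^2\le\|m-P_Dm\|^2+o_p(n).
\]
By Lemma~\ref{lem:flat}, the left side is $o_p(n)$. It follows that $\|\Pi_Wm-\Pi_Wu_W\|^2=o_p(n)$. It also follows that $\|\Pi_Wu_W\|^2/n$ differs from the empirical variance of $u_W$ by $o_p(1)$. Thus $\Phi_n^m(W)\pto\Var(u_W)$. The total importance is the empirical variance of $y$, which gives the normalized limits. \qed

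\end{document}
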